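\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand{\Sat}{P_{\textup{3sat}}}
\newcommand{\DCP}{P_{\textup{2cover}}}
\newcommand{\Mat}{P_{\textup{matsui}}}
\newcommand{\lea}{\le_A}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\adj}{adj}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On hereditary classes of graphs whose polytopes\\ have an NP-hard non-adjacency relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a hereditary class $\Pi$ and a graph $G$, consider the convex hull of the characteristic vectors of the vertex sets that induce a member of $\Pi$.
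For the class of edgeless graphs this is the stable set polytope, which has a polynomial adjacency criterion.
We prove a dichotomy for every hereditary class that omits at least one split graph.
If the graphs of $\Pi$ have boundedly many twin classes, then adjacency can be tested in polynomial time.
Otherwise the 3-satisfiability polytopes, and with them the double covering polytopes, are affinely reducible to the polytopes of $\Pi$, and non-adjacency is NP-hard.
The second conclusion also holds for every hereditary class that contains all matchings but not all graphs.
Among the classes given by finitely many forbidden induced subgraphs we characterize, with no complexity assumption, those to whose polytopes the double covering polytopes are affinely reducible.
Finally, if $\mathrm{P}\ne\mathrm{NP}$, there is no complexity dichotomy for all hereditary classes: for some polynomially recognizable class, non-adjacency is neither polynomial nor NP-complete.
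\end{abstract}

Let $\Pi$ be a \emph{hereditary} class of graphs, that is, a nonempty class closed under isomorphism and deletion of vertices.
A set $U$ of vertices of a graph $G=(V,E)$ is a \emph{$\Pi$-set} if the induced subgraph $G[U]$ belongs to $\Pi$.
We study the convex hull of
\[
P_\Pi(G)=\{\chi^U\in\{0,1\}^V \mid U \text{ is a $\Pi$-set}\}
\]
and write $P_\Pi$ for the family of these polytopes over all graphs $G$.
The class of edgeless graphs gives the stable set polytopes.
Other classes give the polytopes of induced forests and of induced bipartite, planar or chordal subgraphs.

In 1980 Lewis and Yannakakis~\cite{LY} proved that finding a largest $\Pi$-set is NP-hard for every hereditary class that contains arbitrarily large graphs but not all graphs.
The complexity of optimization therefore does not distinguish these families.
Adjacency of vertices is a finer test.
Chv\'atal~\cite{Chvatal} gave a polynomial adjacency criterion for stable set polytopes, whereas non-adjacency is NP-complete for traveling salesman polytopes (Papadimitriou~\cite{Papa}) and for double covering polytopes (Matsui~\cite{Matsui}).
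Maksimenko~\cite{Mak13} explained many hardness results of this kind by finding the double covering polytopes among the faces of the polytopes concerned.
He then showed that neither the octahedron~\cite{Mak16} nor any polytope of Matsui's hard subfamily, other than a segment~\cite{Mak17}, is affinely equivalent to a face of a stable set polytope.
These results, like the recent one on multilinear polytopes~\cite{DX}, treat particular families.
They lead one to ask which families $P_\Pi$ behave like the stable set polytopes, and whether double covering faces are the cause of hardness in the others.

Below we answer both questions for all hereditary classes that omit a split graph, and for many that do not, such as the chordal and the perfect graphs (Theorem~\ref{thm:main}).
For these classes adjacency is polynomial when the number of twin classes is bounded, and the double covering polytopes appear as faces otherwise.
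For all classes with finitely many forbidden induced subgraphs we give a necessary and sufficient condition for the double covering polytopes to be affinely reducible to $P_\Pi$ (Theorem~\ref{thm:finite}).
We also show that, unless $\mathrm{P}=\mathrm{NP}$, no complexity dichotomy covers all hereditary classes (Theorem~\ref{thm:ladner}).

The closest classification known to us is due to Yannakakis~\cite{Yan}.
It concerns largest $\Pi$-sets in bipartite graphs, and its nontrivial polynomial cases are also those with a bounded number of distinct neighbourhoods.
Our algorithm, like his, reduces the problem to stable sets in bipartite graphs.
Hardness of optimization, however, does not imply hardness of adjacency, as the stable set polytopes show.

\section{Definitions and conventions}

We write $[n]=\{1,\dots,n\}$.
For distinct vertices $u,v$ of a graph, $\adj(u,v)$ is $1$ if they are adjacent and $0$ otherwise.
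A \emph{matching} is a graph $mK_2$ consisting of $m$ disjoint edges.
A graph is \emph{co-bipartite} if its complement is bipartite, and \emph{split} if its vertex set is the union of a clique and a stable set.

A hereditary class is \emph{proper} if it omits some graph, and \emph{finitely defined} if it has finitely many minimal forbidden induced subgraphs.
Two vertices are \emph{twins} if no third vertex is adjacent to exactly one of them.
This is an equivalence relation.
Each of its classes is a clique or a stable set, and between two classes either all edges are present or none.
A class of graphs has \emph{bounded diversity} if the number of twin classes in its graphs is bounded.

We identify a 0/1-polytope with its vertex set, and a set with its characteristic vector.
The notation $p\lea q$ means that $p$ is affinely equivalent to a face of $q$, possibly improper.
A family $P$ is \emph{affinely reducible} to a family $Q$ if every $p\in P$ satisfies $p\lea q$ for some $q\in Q$ in a space of polynomially bounded dimension, and both $q$ and the affine map can be computed in polynomial time (cf.~\cite{Mak17}).
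Our negative results on reducibility use only the bound on the dimension.

The \emph{non-adjacency problem} for $P_\Pi$ asks whether two given distinct $\Pi$-sets of a given graph $G$ are non-adjacent vertices of $P_\Pi(G)$.
The class $\Pi$ is fixed.
If it can be recognized in polynomial time, the problem belongs to NP by Carath\'eodory's theorem.

Let $\varphi$ be a conjunctive normal form with three literals in each clause, repetitions being allowed.
Its satisfying assignments form the \emph{3-satisfiability polytope} $\Sat(\varphi)$, studied in~\cite{Fiorini}.
A \emph{double covering polytope} is the set of 0/1-solutions of a system of equations of the form $x_i+x_j+x_k+x_l=2$ with distinct $i,j,k,l$.
Such a polytope is centrally symmetric.
Each equation says that no three of its variables are equal, so the family $\DCP$ of these polytopes is contained in $\Sat$.
Non-adjacency is NP-complete already for a subfamily $\Mat$ of $\DCP$~\cite{Matsui}.
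Hence it is NP-hard for every family to which $\Sat$ is affinely reducible.
The only other fact about $\Mat$ that we need is that the stable set polytopes are affinely reducible to it~\cite[Proposition~1]{Mak17}.

\begin{definition}
Take a set $W\subseteq V$ and a graph on a subset of $V\setminus W$, called the \emph{conflict graph}.
The sets $W\cup I$, where $I$ is stable in the conflict graph, form a \emph{stable family}.
The family is \emph{bipartite} if the conflict graph is bipartite.
\end{definition}

We shall use three standard observations.

\begin{property}\label{pr:union}
For $\Pi$-sets $S$ and $T$, the polytope $P_\Pi(G[S\cup T])$ is a face of $P_\Pi(G)$.
It contains every centrally symmetric face in which $S$ and $T$ are opposite vertices.
Indeed, $\chi^U+\chi^{U'}=\chi^S+\chi^T$ implies $U\subseteq S\cup T$.
\end{property}

\begin{property}\label{pr:lp}
Suppose that a 0/1-polytope $p$ is given as the union of a list of bipartite stable families.
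Then $p$ is a projection of a polyhedron described by a linear system of polynomial size, and adjacency in $p$ can be tested in polynomial time.

Indeed, each family is described by its edge inequalities and by bounds on the coordinates.
The convex hull of a union of polytopes is a projection of a polyhedron whose description is polynomial in the total size of their descriptions~\cite{Balas}.
For vertices $x\ne y$, the vectors $z$ with $(x+y)/2\pm z\in\operatorname{conv}p$ span the direction space of the smallest face containing $x$ and $y$.
Linear programming decides whether all these vectors are parallel to $x-y$.
\end{property}

\begin{property}[cf.~\cite{Chvatal}]\label{pr:cube}
Let $Z$ be affinely equivalent to a face of a stable family.
For every vector $\sigma$, the set $Z_\sigma=\{z\in Z\mid \sigma-z\in Z\}$ is empty or has the form
\[
\Bigl\{z^0+\sum_{j\in J}d^j \Bigm| J\subseteq[t]\Bigr\}.
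\]
It suffices to check this for the face itself.
Two members of the family with sum $\sigma$ agree where $\sigma$ is $0$ or $2$, and they properly 2-colour the part of the conflict graph where $\sigma$ is $1$.
The colours can be exchanged independently in each component of that part.
All resulting pairs have the same midpoint, so if one pair lies in the face, then all do.
\end{property}

\section{Rich classes}

The classification rests on one notion.
Informally, a class is rich if some forbidden configuration cannot be detected from its pairs of vertices, however often these pairs are repeated.

\begin{definition}
A \emph{frame} consists of a graph $K$, a finite set $C$ of colours, a set $\Gamma_c\subseteq V(K)$ for each $c\in C$, and a matrix $M\in\{0,1\}^{C\times C}$, not necessarily symmetric.
A \emph{block} is a graph whose vertices are coloured arbitrarily by elements of $C$.
Its coloured induced subgraphs are its \emph{sub-blocks}.
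\begin{enumerate}
\item The \emph{product} $BB'$ is obtained from disjoint copies of blocks $B$ and $B'$ by joining a vertex of colour $c$ in $B$ to a vertex of colour $c'$ in $B'$ exactly when $M(c,c')=1$. This operation is associative.
\item The graph $K*B$ is obtained from disjoint copies of $K$ and $B$ by joining each vertex of colour $c$ to all vertices of $\Gamma_c$.
\item A set $D$ of blocks is \emph{admissible} for $\Pi$ if $K*(B_1\cdots B_m)\in\Pi$ for all $m\ge0$ and all $B_1,\dots,B_m\in D$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:rich}
A hereditary class $\Pi$ is \emph{rich} if there are a frame and a block $H$ such that $K*H\notin\Pi$, although the sub-blocks of $H$ with at most two vertices form an admissible set.
\end{definition}

\begin{remark}\label{rem:matching}
A proper hereditary class containing all matchings is rich.
Take $K$ without vertices, one colour, $M=0$, and any $H\notin\Pi$.
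With $M=1$ the same holds for a proper hereditary class containing the complements of all matchings.
\end{remark}

We can now state the results.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a proper hereditary class.
\begin{enumerate}
\item[\textup{(a)}] If $\Pi$ has bounded diversity, then adjacency in $P_\Pi$ can be tested in polynomial time, and $\Mat$ is not affinely reducible to $P_\Pi$.
\item[\textup{(b)}] If $\Pi$ has unbounded diversity and omits some split graph, then $\Sat$ is affinely reducible to $P_\Pi$, and non-adjacency in $P_\Pi$ is NP-hard.
\item[\textup{(c)}] The conclusion of \textup{(b)} also holds if the bipartite members of $\Pi$, or its co-bipartite members, have unbounded diversity.
\end{enumerate}
\end{theorem}

Part (a) covers, for example, complete bipartite graphs, complete multipartite graphs with a bounded number of parts, and graphs with a vertex cover of bounded size.
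Part (b) covers threshold graphs.
Part (c) covers forests, bipartite, planar, interval, chordal and perfect graphs, since these classes contain all matchings.

\begin{corollary}
Non-adjacency in $P_\Pi$ is NP-hard if $\Pi$ is a proper hereditary class that is closed under disjoint union and contains $K_2$.
It is NP-complete if $\Pi$ is defined by one forbidden induced subgraph with at least three vertices.
\end{corollary}

Indeed, each of these classes contains all matchings or all their complements.
For the second statement, note that a graph on at least three vertices has a vertex with two neighbours or with two non-neighbours.

\begin{theorem}\label{thm:finite}
Let $\Pi$ be a proper, finitely defined hereditary class.
The following are equivalent:
\begin{enumerate}
\item[\textup{(1)}] $\Pi$ is rich;
\item[\textup{(2)}] $\Sat$ is affinely reducible to $P_\Pi$;
\item[\textup{(3)}] $\DCP$ is affinely reducible to $P_\Pi$.
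\end{enumerate}
If $\Pi$ is not rich and the product of $m$ octahedra is affinely equivalent to a face of $P_\Pi(G)$, then $G$ has $2^{\Omega(m)}$ vertices.
\end{theorem}

The condition on split graphs in Theorem~\ref{thm:main}(b) cannot be dropped.
The split graphs themselves have unbounded diversity and a polynomial adjacency test (Lemma~\ref{lem:easy}).
Slightly larger classes can have intermediate complexity.

\begin{theorem}\label{thm:ladner}
If $\mathrm{P}\ne\mathrm{NP}$, there is a hereditary class $\Pi$, recognizable in polynomial time, for which non-adjacency in $P_\Pi$ is neither in $\mathrm P$ nor NP-complete under many-one reductions.
The class contains all split graphs, and each of its members becomes split after deletion of at most one vertex.
\end{theorem}

We do not classify the complexity of adjacency for the finitely defined classes that contain all split graphs and are not rich.

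\section{Faces of the polytopes of a rich class}

\begin{proposition}\label{prop:rich}
If $\Pi$ is rich, then $\Sat$ is affinely reducible to $P_\Pi$.
A formula with $n$ variables and $m$ clauses is represented by a graph with $O(n+m)$ vertices.
\end{proposition}

There are countably many blocks up to isomorphism, and a set is admissible whenever all its finite subsets are.
So every admissible set lies in an inclusion-maximal one.
A maximal admissible set is closed under products and, since $\Pi$ is hereditary, under taking sub-blocks.
Call a block $N$ \emph{forbidden} if $K*N\notin\Pi$.

\begin{lemma}\label{lem:saturate}
Let $D$ be a maximal admissible set and let $N_1,\dots,N_s\notin D$.
One can enlarge $K$ and the sets $\Gamma_c$, keeping $C$ and $M$, so that $D$ remains admissible and all $N_i$ become forbidden.
\end{lemma}

\begin{proof}
By maximality there is a product $X$ of blocks from $D\cup\{N_1\}$ with $K*X\notin\Pi$.
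Choose one with the fewest factors $N_1$.
There is at least one such factor, so $X=X_1N_1X_2$.
Put $K'=K*(X_1X_2)$.
Let $\Gamma'_c$ consist of $\Gamma_c$, the vertices of $X_1$ whose colour $c'$ has $M(c',c)=1$, and the vertices of $X_2$ whose colour $c'$ has $M(c,c')=1$.
Then for every block $B$
\[
K'*B=K*(X_1BX_2).
\]
Thus $N_1$ is forbidden in the new frame, and $D$ is admissible by the choice of $X$.

Since $K*B$ is an induced subgraph of $K'*B$, forbidden blocks remain forbidden and the sets $D\cup\{N_i\}$ remain inadmissible.
We can therefore repeat the step for $N_2,\dots,N_s$.
\end{proof}

Given a formula $\varphi$ in the variables $x_1,\dots,x_n$, we shall build a block $Z$.
Some of its vertices will be \emph{labelled} by literals, and the others are called \emph{fixed}.
For $x\in\{0,1\}^n$, let $Z(x)$ be the sub-block on the fixed vertices and the vertices whose labels are true.
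Two vertices with opposite labels are \emph{linked} if, together with some set of fixed vertices, they induce a forbidden sub-block.

\begin{lemma}\label{lem:face}
Let $D$ be admissible, and suppose that
\begin{enumerate}
\item[\textup{(i)}] $Z(x)\in D$ whenever $x$ satisfies $\varphi$;
\item[\textup{(ii)}] for each clause there is a forbidden sub-block of $Z$ whose only labelled vertices carry the negations of the literals of that clause;
\item[\textup{(iii)}] for each $i$, the vertices labelled $x_i$ or $\neg x_i$ form a nonempty set that is connected by links.
\end{enumerate}
Then $\Sat(\varphi)\lea P_\Pi(K*Z)$.
\end{lemma}

\begin{proof}
The equations $y_v=1$, for the vertices of $K$ and the fixed vertices of $Z$, define a face of $P_\Pi(K*Z)$.
On this face $y_u+y_v\le1$ for every linked pair $u,v$.
Turning these inequalities into equations gives a face $\Phi$.
By (iii), each vertex of $\Phi$ is the vertex set of $K*Z(x)$ for some $x$.
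The coordinates of that vertex are of the form $1$, $x_i$ or $1-x_i$, so it depends on $x$ affinely and injectively.
By (i) and (ii), $K*Z(x)\in\Pi$ exactly when $x$ satisfies $\varphi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
A rich class is proper. We distinguish two cases.

\medskip
\textbf{I.} \emph{The class contains all matchings or all their complements.}
Complementing $G$ and all members of $\Pi$ does not change $P_\Pi(G)$, so we may assume the former.
Take the frame with empty $K$, one colour and $M=0$.
Blocks are then ordinary graphs, and their product is the disjoint union.
Let $D$ be a maximal admissible set containing $K_2$.
Since $D\subseteq\Pi$, there is a smallest graph $N\notin D$.
It has at least three vertices.

Call a rooted graph, connected or not, \emph{harmless} if identifying its root with any vertex of any member of $D$ gives a member of $D$.
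The graph $N$ is not harmless, whatever its root.
Let $J$, with root $j$, be a rooted graph of least order that is not harmless.
Choose $Q\in D$ and a vertex $q$ of $Q$ such that identifying $j$ with $q$ gives a graph $N'\notin D$.
The graph $J$ has a second vertex $j'$.
By Lemma~\ref{lem:saturate} we may assume that $N$ and $N'$ are forbidden.

Start with the disjoint union of the following graphs.
\begin{itemize}
\item For each of the $2n$ literals, a copy of $Q$ in which $q$ is labelled by that literal. We call this vertex the \emph{hub} of the literal.
\item For each clause, a copy of $N$ in which three vertices are labelled by the negations of the literals of the clause.
\end{itemize}
Let $v$ run over the labelled vertices of the copies of $N$ and the hubs of the negative literals.
For each $v$ add a copy of $J$, identifying $j'$ with $v$ and $j$ with the hub whose label is opposite to that of $v$.
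This is the block $Z$.

Each copy of $J$, together with the copy of $Q$ containing its root, induces $N'$.
This gives (iii).
The copies of $N$ give (ii).
Now let $x$ satisfy $\varphi$.
Each copy of $J$ loses exactly one of $j,j'$ in $Z(x)$.
Thus $Z(x)$ arises from a disjoint union of copies of $Q$, copies of $Q-q$ and proper induced subgraphs of $N$ by attaching copies of $J-j'$ at $j$ and copies of $J-j$ at $j'$.
The disjoint union belongs to $D$, and the attached graphs are harmless by the choice of $J$.
This gives (i).

\medskip
\textbf{II.} \emph{The class omits a matching and the complement of a matching.}
Take a frame and a block $H$ as in Definition~\ref{def:rich}.
Let $D$ be a maximal admissible set containing the sub-blocks of $H$ with at most two vertices.
Since $H\notin D$, there is a minimal sub-block $N\notin D$ of $H$.
It has three distinct vertices $u_1,u_2,u_3$.
Denote their colours, which may coincide, by $c_1,c_2,c_3$.

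Let $E_c$ be the block with two vertices of colour $c$ whose adjacency is $1-M(c,c)$.
Its powers are the matchings or their complements, so $E_c\notin D$.
By Lemma~\ref{lem:saturate} we may assume that $N$ and all $E_c$ are forbidden.

Form the product, in any order, of the following copies of $N$.
\begin{itemize}
\item For each literal $\ell$ and each $t\in\{2,3\}$, a copy with $u_1$ labelled $\ell$ and $u_t$ labelled $\neg\ell$.
\item For each clause, a copy with $u_1,u_2,u_3$ labelled by the negations of its literals.
\end{itemize}
To obtain $Z$, reverse the adjacency of every two vertices that lie in different copies, have the same colour and carry opposite labels.

Each reversed pair induces some $E_c$ and is therefore linked.
No reversed pair occurs in $Z(x)$.
So, for a satisfying assignment $x$, the block $Z(x)$ is a product of proper sub-blocks of $N$, and (i) holds.
The copies of $N$ are unchanged, and (ii) holds.

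For (iii), consider the four copies of the first kind that belong to a variable $x_i$.
Their vertices $u_1$ are connected by links, and each labelled $u_t$ is linked to the $u_1$ of its own copy.
For each $t\in[3]$, these eight vertices include vertices of colour $c_t$ with both labels.
Hence every vertex of a clause copy labelled $x_i$ or $\neg x_i$ is linked to one of them.

\medskip
In both cases Lemma~\ref{lem:face} applies.
The frame and the graphs being copied depend only on $\Pi$, so $K*Z$ has $O(n+m)$ vertices and is constructed in polynomial time.
\end{proof}

\section{Classes that are not rich}

In this section $\Pi$ is not rich, and its minimal forbidden induced subgraphs have at most $h$ vertices.
Let the vertex set of a graph $G=(V,E)$ be divided into at most $\kappa$ \emph{parts}, each of them a clique or a stable set.

Fix $W\subseteq V$.
The \emph{type} of a vertex outside $W$ consists of its part and its set of neighbours in $W$.
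For two vertices outside $W$ that lie in different parts, the \emph{type of the pair} consists of their two types and their adjacency.
For $U\supseteq W$, let $\Sigma(U,W)$ be the set of types of vertices and pairs that occur in $U\setminus W$.
For any set $\Sigma$ of types put
\[
\F(W,\Sigma)=\{U \mid W\subseteq U\subseteq V,\ \Sigma(U,W)\subseteq\Sigma\}.
\]
This is a stable family.
The vertices of its conflict graph are those whose type is in $\Sigma$, and its edges are the pairs from different parts whose type is not in $\Sigma$.
Call the family \emph{safe} if it consists of $\Pi$-sets.
To test this, it suffices to examine the members $U$ with $|U\setminus W|\le h$.

\begin{proposition}\label{prop:cover}
There is a constant $w\ge1$, depending only on $\Pi$ and $\kappa$, such that every $\Pi$-set $U$ has a subset $W$ with $|W|\le w$ for which $\F(W,\Sigma(U,W))$ is safe.
In particular, $P_\Pi(G)$ is a union of $O(|V|^w)$ stable families.
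\end{proposition}

\begin{proof}
The second statement follows from the first, because the number of types over a set of size at most $w$ is bounded.
We prove the first in four steps.

\medskip
\textbf{I.} \emph{Choosing $W$.}
Put $W_0=\varnothing$.
Suppose that $\F(W_{i-1},\Sigma(U,W_{i-1}))$ is not safe.
Then one of its members contains a set $F_i$ with $|F_i|\le h$ and $G[F_i]\notin\Pi$.
Call a subset of $F_i$ \emph{small} if it is a single vertex or a pair from different parts.
By the definition of the family, each small set $B$ has a \emph{copy} in $U$.
By this we mean an injection $y\mapsto y'$ of $B$ into $U$ that preserves parts and adjacency and satisfies
\begin{equation}\label{eq:copy}
\begin{aligned}
&y'=y &&\text{if } y\in W_{i-1},\\
&y'\notin W_{i-1},\text{ and $y,y'$ have the same neighbours in } W_{i-1} &&\text{if } y\notin W_{i-1}.
\end{aligned}
\end{equation}
Choose one copy of each small set, and let $W_i$ be the union of $W_{i-1}$ with these copies.
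Then $W_i\subseteq U$ and $|W_i|\le ih^2$.
It is enough to show that the number of steps is bounded independently of $G$ and $U$.

Suppose that it is not.
The first $i$ steps involve at most $i(h^2+h)$ vertices.
Up to isomorphism, there are thus finitely many possibilities for the graph on these vertices together with its parts, the sets $F_j,W_j$ for $j\le i$, and the chosen copies.
By K\H{o}nig's lemma there is a countable graph, again denoted $G$, with an infinite sequence of such sets and copies.
It has at most $\kappa$ parts, each a clique or a stable set.
No $F_i$ is a $\Pi$-set, and every finite subset of $W_\infty=\bigcup_iW_i$ is a $\Pi$-set.

\medskip
\textbf{II.} \emph{Passing to a regular subsequence.}
Number the vertices of $F_i$ as $f^i_1,f^i_2,\dots$
Choose an infinite set $I$ of steps on which the numbered graphs $G[F_i]$, with the parts of their vertices, all coincide.
Shrinking $I$, we can arrange that each index $a$ is of one of two kinds.
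Either $f^i_a$ is the same vertex of $W_\infty$ for all $i\in I$, or each $W_t$ contains $f^i_a$ for only finitely many $i\in I$.
Let $K$ be the graph induced by the vertices of the first kind, and let $A$ be the set of indices of the second kind.
The set $A$ is not empty, since $K\in\Pi$.
The set $\Gamma_a$ of neighbours of $f^i_a$ in $K$ does not depend on $i$.
Shrinking $I$ again, we may assume that $V(K)\subseteq W_{i-1}$ for all $i\in I$, and that $f^j_a\notin W_i$ for all $a\in A$ and all $i<j$ in $I$.

A \emph{place} is a pair $p=(B,a)$, where $B\subseteq A$ is the index set of a small set and $a\in B$.
We call $a$ the \emph{index} of $p$.
Let $p^i\in W_i$ be the image of $f^i_a$ in the copy of that small set chosen at step $i$.
By~\eqref{eq:copy}, the vertex $p^i$ lies outside $K$, and its set of neighbours in $K$ is $\Gamma_a$.

Let $i<j$ belong to $I$, and let $q$ be a place of index $b$.
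By~\eqref{eq:copy}, we have $q^j\notin W_i$ and $\adj(p^i,q^j)=\adj(p^i,f^j_b)$.
By Ramsey's theorem we may therefore assume that
\begin{equation}\label{eq:mu}
\adj(p^i,q^j)=\mu(p,b)\qquad\text{for all } i<j \text{ in } I.
\end{equation}
The essential point is that the right-hand side depends on $q$ only through its index.

\medskip
\textbf{III.} \emph{A good rule.}
A \emph{rule} $R$ assigns a nonempty set $R(c,c')=R(c',c)\subseteq\{0,1\}$ to every two colours, equal or not.
A block \emph{obeys} $R$ if the adjacency of any two of its vertices lies in the set assigned to their colours.
The rule is \emph{good} if $K*H\in\Pi$ for every block $H$ that obeys it.
This notion does not involve a matrix $M$.
Since $\Pi$ is not rich, we have the following test.

\begin{quote}
$(*)$ If, for some matrix $M$, the blocks with at most two vertices that obey $R$ form an admissible set, then $R$ is good.
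\end{quote}

Take the places as colours, a place of index $a$ having the neighbourhood $\Gamma_a$ in $K$.
For places $p$ and $q$ of indices $a$ and $b$, let $R(p,q)$ consist of $\mu(p,b)$ and $\mu(q,a)$.
If $p$ and $q$ are the two places of the same small pair, add the value $\adj(f^i_a,f^i_b)$ to $R(p,q)$.
Put $M(p,q)=\mu(p,b)$.

A two-vertex block obeying $R$ is either a product of two one-vertex blocks or the block formed by the two places of a small pair.
Consider any product of one-vertex blocks and blocks of the latter kind, and take its successive factors from successive steps in $I$.
By~\eqref{eq:mu}, this realizes the product, together with $K$, as an induced subgraph of $G[W_\infty]$.
By $(*)$, the rule $R$ is good.

\medskip
\textbf{IV.} \emph{Merging colours.}
For each $a\in A$ in turn, merge all places of index $a$ into a single colour $a$.
The set assigned to two new colours is the union of the sets assigned to their constituents.
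We claim that each merge keeps the rule good.

Define a symmetric matrix $M$ on the new colours as follows.
All places of index $a$ represent vertices of one part.
So the old rule assigns the same set $\{\varepsilon\}$ to any two of them, where $\varepsilon$ is $1$ for a clique and $0$ for a stable set.
Put $M(a,a)=\varepsilon$.
For each other colour $c$, choose a place $p$ belonging to $c$ and put $M(a,c)=\mu(p,a)$.
The old rule allows this value between $c$ and \emph{every} place of index $a$.
For the remaining pairs of colours choose any value allowed by the old rule.

Take a product of blocks with at most two vertices, each obeying the new rule.
In each factor, replace the colour $a$ by places of index $a$ so that the factor obeys the old rule.
This is possible because the new rule is defined by unions.
By the choice of $M$, the whole recoloured product obeys the old rule.
Recolouring does not change the neighbourhoods in $K$, so the product together with $K$ belongs to $\Pi$.
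Now $(*)$ proves the claim.

After all merges the colours are the indices in $A$.
Fix $i\in I$ and give $f^i_a$ the colour $a$, for $a\in A$.
The resulting block obeys the final rule.
Indeed, for two vertices from different parts the required value was added to $R$ explicitly, and for two vertices from the same part it is supplied by $\mu$.
Hence $G[F_i]\in\Pi$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The next lemma is a form of the known description of the minimal hereditary classes of unbounded diversity, which goes back to Alekseev~\cite{Alekseev}; see also~\cite{BBW}.
We include its short proof.

\begin{lemma}\label{lem:div}
Let $\Pi$ be a hereditary class of unbounded diversity.
There are a matrix $M$ on two colours $a,b$ and a block $B$, with one vertex of each colour, such that the adjacency in $B$ differs from $M(b,a)$ and every power $B^m$ belongs to $\Pi$.
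\end{lemma}

\begin{proof}
In a graph of $\Pi$ take a large set $A_0$ of vertices, no two of which are twins.
Given $A_{i-1}$ with at least two elements, choose a vertex $b_i$ that has both a neighbour and a non-neighbour in $A_{i-1}\setminus\{b_i\}$.
It divides this set in two.
Let $A_i$ be the larger piece, and choose $a_i$ in the other.
This gives arbitrarily long sequences with $\adj(b_i,a_j)\ne\adj(b_i,a_i)$ for $i<j$.

The vertices $a_i$ are distinct, the vertices $b_i$ are distinct, and $a_i=b_j$ is possible only for $i<j$.
Colour a pair $i<j$ by whether $a_i=b_j$ and by the adjacencies among $a_i,b_i,a_j,b_j$.
Ramsey's theorem gives a monochromatic set of $m\ge3$ indices.
Its $2m$ vertices are distinct, and they induce a power $B^m$ of the required form.
There are finitely many pairs $(B,M)$, so one of them serves for all $m$.
\end{proof}

\textbf{Parts (b) and (c).}
By Proposition~\ref{prop:rich}, it suffices to show that $\Pi$ is rich.
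In case (b) apply Lemma~\ref{lem:div} to $\Pi$.
In case (c) apply it to the bipartite or the co-bipartite members of $\Pi$; then necessarily $M(a,a)=M(b,b)$.
Let $K$ be empty.

Call a block \emph{regular} if any two of its vertices of the same colour $c$ have adjacency $M(c,c)$.
Both adjacencies between the colours $a$ and $b$ occur in $B^2$.
So every regular block with at most two vertices is a sub-block of $B^2$, and these blocks form an admissible set.
If some regular block is not in $\Pi$, then $\Pi$ is rich.

Suppose that all regular blocks are in $\Pi$.
If $M(a,a)\ne M(b,b)$, then we are in case (b) and $\Pi$ contains all split graphs, which is excluded.
Otherwise $\Pi$ contains all bipartite or all co-bipartite graphs, and it is rich by Remark~\ref{rem:matching}.

\medskip
\textbf{Part (a).}
Let the graphs of $\Pi$ have at most $k$ twin classes.
We first check the hypotheses of Proposition~\ref{prop:cover}.

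A minimal forbidden graph has at most $2k+1$ twin classes, since deleting one vertex leaves a member of $\Pi$.
Among infinitely many such graphs, infinitely many would differ only in the sizes of their classes.
By Dickson's lemma one would be an induced subgraph of another.
So $\Pi$ is finitely defined.

Suppose that $\Pi$ is rich, and take $H$ as in Definition~\ref{def:rich}.
It is not a product of its one-vertex sub-blocks.
Hence it has vertices $u,v$, of colours $c,c'$, with $\adj(u,v)\ne M(c,c')$.
In the $m$th power of the block on $u,v$, the $j$th copy of $v$ distinguishes the $j$th copy of $u$ from all earlier copies of $u$.
This member of $\Pi$ has at least $m$ twin classes, which is impossible for $m>k$.
So $\Pi$ is not rich.

Let $S$ and $T$ be $\Pi$-sets of $G$.
By Property~\ref{pr:union} we may assume that $V=S\cup T$.
Take as parts the twin classes of $G[S]$ and those of $G[T\setminus S]$.
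There are at most $2k$ of them.

For any $W\subseteq U$ the family $\F(W,\Sigma(U,W))$ is bipartite.
Indeed, let $u,v\in S$ be vertices of its conflict graph that lie in different parts.
There are $u',v'\in U\setminus W$ of the same types as $u,v$.
Adjacency in $S$ is determined by the parts, so the pairs $u,v$ and $u',v'$ have the same type.
Thus the conflict graph has no edge inside $S$, and for the same reason none inside $T\setminus S$.

List all families $\F(W,\Sigma)$ with $|W|\le w$, and keep those that are safe and bipartite.
This takes polynomial time.
By Proposition~\ref{prop:cover} their union is $P_\Pi(G[S\cup T])$, and Property~\ref{pr:lp} gives the adjacency test.

Finally, the polytopes of $\Mat$ are centrally symmetric.
If $\Mat$ were affinely reducible to $P_\Pi$, then by Properties~\ref{pr:union} and~\ref{pr:lp} they would be projections of polyhedra with polynomially many facets.
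The same would follow for all stable set polytopes.
But the stable set polytopes of some $n$-vertex graphs require $2^{\Omega(\sqrt n)}$ facets in any such representation~\cite{FMPTW}.
\qed

\section{Proof of Theorem \ref{thm:finite}}

Proposition~\ref{prop:rich} gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is clear.
Let
\[
Q=\{x\in\{0,1\}^4\mid x_1+x_2+x_3+x_4=2\}
\]
be the octahedron.
Its powers $Q^m\subset\{0,1\}^{4m}$ belong to $\DCP$.
It therefore remains to prove the last statement of the theorem, which implies $(3)\Rightarrow(1)$.

The following lemma is a quantitative version of Maksimenko's argument~\cite{Mak16,Mak17} that the three diagonals of an octahedron force a fourth diagonal in a stable set polytope.

\begin{lemma}\label{lem:octa}
If $Z\subseteq Q^m$ is affinely equivalent to a face of a stable family, then $|Z|\le34^{m/2}$.
\end{lemma}

\begin{proof}
Write a nonempty set $Z_\sigma$ as in Property~\ref{pr:cube}.
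All its elements are 0/1-vectors, so the vectors $d^j$ have disjoint supports.
Hence the projection of $Z_\sigma$ to any factor $Q$ has size a power of two.

The component of $\sigma$ in this factor is a sum of two vertices of $Q$.
Six such sums are doubled vertices, and for them the projection has one element.
Twelve are sums of two adjacent vertices, and for them it has at most two.
The remaining sum is $(1,1,1,1)$.
For it the projection has at most six elements, and therefore at most four.
Bounding $|Z_\sigma|$ by the product of the sizes of its projections, we obtain
\[
|Z|^2=\sum_\sigma|Z_\sigma|\le(6+12\cdot2+4)^m=34^m. \qedhere
\]
\end{proof}

The next fact is known; see, for example,~\cite{Atminas}.

\begin{lemma}\label{lem:cocol}
A graph that contains neither $aK_2$ nor the complement of $bK_2$ as an induced subgraph can be divided into cliques and stable sets whose number is bounded in terms of $a$ and $b$.
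\end{lemma}

\begin{proof}
We use induction on $a+b$.
The statement is clear if $a=1$, if $b=1$, or if the graph is split.
A graph that is not split contains an induced subgraph $F$, on at most five vertices, that is not split~\cite{FH}.
Every vertex outside $F$ is then adjacent to both ends of a non-edge of $F$, or to neither end of an edge of $F$.
This divides the vertices outside $F$ into at most ten sets.
Each of them satisfies the hypothesis with $b$ or $a$ decreased by one.
\end{proof}

Let $\Pi$ be proper, finitely defined and not rich.
Suppose that a face $\Phi$ of $P_\Pi(G)$ is affinely equivalent to $Q^m$, and let $S,T$ be opposite vertices of $\Phi$.
By Property~\ref{pr:union} we may assume that $V=S\cup T$.
By Remark~\ref{rem:matching}, the class $\Pi$ omits a matching and the complement of a matching.
Lemma~\ref{lem:cocol}, applied to $G[S]$ and $G[T\setminus S]$, divides $V$ into a bounded number of cliques and stable sets.

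By Proposition~\ref{prop:cover}, the polytope $P_\Pi(G)$ is a union of $O(|V|^w)$ stable families.
The intersection of $\Phi$ with each family is a face of that family.
Lemma~\ref{lem:octa} now gives
\[
6^m\le O(|V|^w)\cdot34^{m/2},
\]
and so $|V|=\Omega\bigl((18/17)^{m/(2w)}\bigr)$.
\qed

\section{Proof of Theorem \ref{thm:ladner}}

We construct a decreasing sequence of hereditary classes that are alternately hard and easy, and apply Ladner's delayed diagonalization~\cite{Ladner} to it.

A \emph{rooted partition} of a graph $G$ divides its vertex set into a single vertex $r$, a clique $C$ and a stable set $I$.
Let $G^\circ$ be obtained from $G$ by deleting the edges inside $C$.
For $j\ge1$, let $B_j$ be the subgraph of $G^\circ$ induced by the vertices at distance at most $2j+2$ from $r$ in $G^\circ$.
We shall choose integers
\[
6=s_1<t_1<s_2<t_2<\cdots;
\]
note that $s_j\ge2j+4$.
Consider the condition
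\begin{quote}
$(\mathrm{C}_j)$ either $B_j$ has at most $s_j$ vertices, or it has at most $t_j$ vertices and contains no cycle of length four.
\end{quote}
Let $\Pi_k$ consist of the split graphs and of the graphs having a rooted partition that satisfies $(\mathrm C_1),\dots,(\mathrm C_k)$.
Define $\Pi'_k$ in the same way, but with $t_k$ replaced by $\infty$.
Define $\Pi$ by imposing all the conditions $(\mathrm C_j)$.

These classes are hereditary.
Deleting the root leaves a split graph, and deleting another vertex replaces each $B_j$ by a subgraph.
A partition of a split graph into a clique and a stable set can be found in polynomial time, and two such partitions differ in at most two vertices.
So all rooted partitions of a graph can be listed in polynomial time, and $\Pi_k$ and $\Pi'_k$ are polynomially recognizable.

\begin{lemma}\label{lem:hard}
The class $\Pi'_k$ is rich.
\end{lemma}

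\begin{proof}
To build $K$, start with a path $v_0,v_1,\dots,v_{2k}$.
Attach one new leaf $v'_1$ to $v_0$ and $s_k$ new leaves to $v_{2k}$.
Add three vertices $z_1,z_2,z_3$, and make
\[
C_0=\{v_2,v_4,\dots,v_{2k},z_1,z_2,z_3\}
\]
a clique.
Use two colours $a,b$ with $\Gamma_a=C_0$ and $\Gamma_b=\{v_{2k}\}$.
Put $M(a,a)=1$ and let the other entries of $M$ be $0$.
Let $H$ be the path on three vertices with colours $b,a,b$.

Let $X$ be a product of sub-blocks of $H$ with at most two vertices.
In $K*X$ take $v_0$ as the root, and take $C_0$ together with the vertices of colour $a$ as the clique.
The remaining vertices form a stable set.
After the edges of the clique are deleted, the component of the root is a tree.
For $j<k$ the graph $B_j$ has $2j+4\le s_j$ vertices.
Hence $K*X\in\Pi'_k$.

Now let $G=K*H$.
After deletion of any vertex other than $v_0$, one of the edges $v_0v_1$, $v_0v'_1$ and an edge of the triangle $z_1z_2z_3$ still induce $2K_2$.
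So $G$ is not split, and $v_0$ is the only possible root.
The clique of a rooted partition contains some $z_i$, and therefore lies within $C_0$ together with the vertex of colour $a$.
Consequently $B_k$ contains the path $v_0,\dots,v_{2k}$, the $s_k$ leaves at $v_{2k}$, and the four-cycle formed by $v_{2k}$ and $H$.
Condition $(\mathrm C_k)$ fails, and $G\notin\Pi'_k$.
\end{proof}

The next proof uses the observation behind the sparse--dense partitions of~\cite{FHKM}: a clique and a stable set share at most one vertex.

\begin{lemma}\label{lem:easy}
For each $k$, adjacency in $P_{\Pi_k}$ can be tested in polynomial time.
The same holds for the polytopes of the class of split graphs.
\end{lemma}

\begin{proof}
Let $S,T$ be $\Pi_k$-sets.
Divide $S\cup T$ into a union $X$ of two cliques, a union $Y$ of two stable sets, and a set $R$ of at most two vertices.
By Properties~\ref{pr:union} and~\ref{pr:lp}, it suffices to list in polynomial time bipartite stable families whose union is $P_{\Pi_k}(G[S\cup T])$.

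List all sets $W\subseteq S\cup T$ with $|W|\le t_k+6$, and all rooted partitions of $G[W]$ that satisfy $(\mathrm C_1),\dots,(\mathrm C_k)$.
We extend such a partition by adding vertices of $X\setminus W$ to its clique and vertices of $Y\setminus W$ to its stable set.
Call a vertex \emph{available} if adding it alone gives a rooted partition with the same $B_k$.
A set of available vertices gives a rooted partition exactly when it contains no non-edge inside $X$ and no edge inside $Y$.
These conflicts form a bipartite graph.
Adding such a set changes none of $B_1,\dots,B_k$, because no available vertex is adjacent in $G^\circ$ to a vertex whose distance from the root in $G[W]^\circ$ is less than $2k+2$.
We obtain a bipartite stable family of $\Pi_k$-sets.

Conversely, let $U\subseteq S\cup T$ have a rooted partition $(r,C,I)$ satisfying $(\mathrm C_1),\dots,(\mathrm C_k)$.
Put
\[
W=V(B_k)\cup(U\cap R)\cup(C\cap Y)\cup(I\cap X).
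\]
Then $|W|\le t_k+6$, and $U$ belongs to the family defined by $W$ with the inherited partition.

The sets that induce split graphs are covered in the same way, with the root and all mention of $B_k$ omitted.
This also proves the second statement.
\end{proof}

Assume that $\mathrm P\ne\mathrm{NP}$.
For a class $\Lambda$, let $L(\Lambda)$ be the language of triples $(G,S,T)$ in which $S$ and $T$ are distinct non-adjacent vertices of $P_\Lambda(G)$.
Graphs are encoded by adjacency matrices.
Fix effective enumerations $\mathcal A_1,\mathcal A_2,\dots$ of clocked polynomial-time decision algorithms and $f_1,f_2,\dots$ of clocked polynomial-time transformations.
Starting from $s_1=6$, carry out the following two searches for $k=1,2,\dots$

\begin{enumerate}
\item By Lemma~\ref{lem:hard} and Proposition~\ref{prop:rich}, the language $L(\Pi'_k)$ is NP-hard, so $\mathcal A_k$ does not decide it.
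Find by exhaustive search an input on which $\mathcal A_k$ errs.
Let $t_k$ be the least integer exceeding $s_k$, the length of this input, and the number of steps spent on all searches so far.
\item By Lemma~\ref{lem:easy}, the language $L(\Pi_k)$ is in P, so $f_k$ does not reduce SAT to it.
Find by exhaustive search an input $\varphi$ on which the reduction fails.
Let $s_{k+1}$ be the least integer exceeding $t_k$, the length of $f_k(\varphi)$, and the number of steps spent on all searches so far.
\end{enumerate}

All the languages involved are decidable, so every search terminates.
The class $\Pi$ agrees with $\Pi'_k$ on graphs with at most $t_k$ vertices, and with $\Pi_k$ on graphs with at most $s_{k+1}$ vertices.
Hence the errors found above are also errors for $L(\Pi)$.
No $\mathcal A_k$ decides this language, and no $f_k$ reduces SAT to it.

It remains to recognize $\Pi$.
Given a graph with $n$ vertices, run the construction until the searches have used $n$ steps.
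Every threshold not yet defined exceeds $n$ and may be replaced by $\infty$.
Then test whether the graph is split, and check the conditions for each of its rooted partitions.
This takes polynomial time, and in particular $L(\Pi)\in\mathrm{NP}$.
\qed

\end{document}
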